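\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\hM}{\widehat{\mathbf M}}

\begin{document}
\title[Matrix factorization for time series: a short proof]{A short proof of the oracle inequality for matrix factorization of time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
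Alquier and Marie proved an oracle inequality for the low-rank factorization of a multivariate time series whose noise is sub-Gaussian and dependent in time. Their proof rests on a concentration theorem for sample covariance matrices. In this paper, we give a self-contained proof of about one page. The operator norm of the noise is controlled by a Gaussian integral and the inequality $ab\leqslant a^2/4+b^2$, with no net, no union bound and no deviation inequality other than Markov's. Moreover, the constant is explicit, and the results on structured series and model selection follow from the same two lemmas.
\end{abstract}
\maketitle

\section{Introduction}

A large family of time series is often well described by a few latent series, which suggests fitting a low-rank matrix to the data. For independent noise, the accuracy of low-rank estimators is well understood~\cite{BSW,KLT}. Alquier and Marie~\cite{AM} treated noise that is dependent in time. They observe a $d\times T$ matrix $\bX=\bM+\varepsilon$, where the rows of $\varepsilon$ are independent and sub-Gaussian with second moment matrix $\Sigma_\varepsilon$. Their main result, Theorem~3.2 in~\cite{AM}, is an oracle inequality for least squares over matrices of rank at most $k$, with a remainder of order $\|\Sigma_\varepsilon\|_{\op}k(d+T)/(dT)$.

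The reduction of such an inequality to a bound on $\|\varepsilon\|_{\op}$ is short and classical, see Bunea, She and Wegkamp~\cite{BSW}. The difficulty is in the bound itself. In~\cite{AM}, it is deduced from Theorem~5.39 and Remark~5.40 of~\cite{V}, which are proved with a net and Bernstein's inequality. Bernstein's inequality can be avoided when only an upper bound is needed, but the net remains. Several methods without nets are also available. They often give more than is needed here, such as sharp constants or two-sided bounds. The table lists what each method uses to control all directions at once.

\bigskip
\begin{center}
\begin{tabular}{|p{3.7cm}|p{7.8cm}|}
\hline
method & ingredients\\
\hline
nets~\cite{V} & construction of a net, volume bound on its size, approximation lemma, union bound\\
\hline
PAC-Bayes~\cite{CG,Z} & variational formula for the entropy, choice of a prior and of posteriors, computation of their divergence\\
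\hline
spherical averages~\cite{LPC} & lower bound on a spherical integral, obtained from an inequality on ratios of Bessel functions\\
\hline
high moments~\cite{DM} & moments of random rank-one projections, ratios of Gamma functions, choice of the order\\
\hline
barriers~\cite{WL} & resolvent updates, exponential moments of the shifts\\
\hline
this paper & Gaussian integration, $ab\leqslant a^2/4+b^2$\\
\hline
\end{tabular}
\end{center}
\bigskip

Consider a matrix $\bZ$, a unit vector $u$ with $\|\bZ^*u\|=\|\bZ\|_{\op}$, and a standard Gaussian vector $g$ with direction $\theta=g/\|g\|$. Our replacement for the net argument is the single line
\[
e^{\|\bZ\|_{\op}^2/2}=\E_g\,e^{\langle u,\bZ g\rangle}\leqslant\E_g\,e^{\|g\|^2/4+\|\bZ\theta\|^2}.
\]
On the right, $\bZ$ acts only on a unit vector that does not depend on it. When $\bZ$ has independent rows, the expectation over $\bZ$ is therefore a product of one-dimensional expectations.

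Several ingredients are borrowed. The Gaussian identity on the left is classical, and Hsu, Kakade and Zhang~\cite{HKZ} used it for quadratic forms of a sub-Gaussian vector. The closest works are those of Liu, Power and Chen~\cite[Lemma~3.1]{LPC} and of Dartois and McKenna~\cite[Lemma~2.2]{DM}. Both bound a norm by an average over random test vectors, keeping only the extremal direction. The passage from moments to an exponential moment is the usual power series~\cite[Lemma~5.5]{V}, and the deterministic reduction follows~\cite{BSW}. Our contribution is the inequality on the right, which separates the length of $g$ from its direction inside the exponential. It leaves no spherical integral to estimate and no parameter to optimize. We are not aware of an earlier use of it for this purpose.

Section~\ref{s:setting} describes the model and the estimator. The main theorem and its version for structured series are stated in Section~\ref{s:oracle}, and model selection is treated in Section~\ref{s:selection}. Section~\ref{s:proofs} contains the proofs, which use none of the cited results. The proof of the main theorem ends with Subsection~\ref{s:mainproof}.

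\section{Setting of the problem and notation}\label{s:setting}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_F$ for the norm associated with $\langle\bA,\bD\rangle_F=\mathrm{trace}(\bA\bD^*)$. The observation is
\[
\bX=\bM+\varepsilon\in\mathcal M_{d,T}(\mathbb R),
\]
with $\bM$ deterministic and $\varepsilon$ random. In~\cite{AM}, $\bM$ has rank $k$; here its rank is arbitrary.

The candidates for estimating $\bM$ are products $\mathbf U\mathbf V\bL$, where $\mathbf U$ is $d\times k$ and $\mathbf V$ is $k\times\tau$. The known matrix $\bL\in\mathcal M_{\tau,T}(\mathbb C)$ has rank $\tau$ and describes the temporal structure. The product $\mathbf U\mathbf V$ ranges over a given set $\mathcal S$. Thus $\mathcal S$ is any nonempty set of $d\times\tau$ matrices of rank at most $k$. They are real, except that complex entries are allowed when $\bL$ is not real.

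\subsection{Estimation by empirical risk minimization}

With $\bL^+=\bL^*(\bL\bL^*)^{-1}$, the estimator of~\cite{AM} is
\[
\hM_{\mathcal S}=\widehat\bA\bL,\qquad
\widehat\bA\in\arg\min_{\bA\in\mathcal S}\|\bA-\bX\bL^+\|_F^2 .
\]
As in~\cite{AM}, minima over $\mathcal S$ are taken to be attained, which is the case when $\mathcal S$ is closed.

\section{Oracle inequalities}\label{s:oracle}

We work under Assumption~3.1 of~\cite{AM}, which does not require the noise to be centered.

\begin{assumption}\label{a:noise}
The rows $\varepsilon_{1,.},\dots,\varepsilon_{d,.}$ are i.i.d., the matrix $\Sigma_\varepsilon=\E(\varepsilon_{1,.}^*\varepsilon_{1,.})$ is invertible, and
\[
\mathfrak K_\varepsilon:=\sup_{\|x\|=1}\,\sup_{p\geqslant1}\,p^{-1/2}\,
\E\big(|\langle\varepsilon_{1,.}\Sigma_\varepsilon^{-1/2},x\rangle|^p\big)^{1/p}<\infty .
\]
\end{assumption}

\noindent
In all the statements, $\mathfrak c=8e$. Any larger constant can be used instead.

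\subsection{The case $\bL=\bI_T$}

Here $\hM_{\mathcal S}$ is a point of $\mathcal S$ nearest to $\bX$.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:noise} hold and let $s\geqslant0$. With probability at least $1-e^{-s}$, for all $\lambda\in\,]0,1[$,
\[
\frac{1}{dT}\|\hM_{\mathcal S}-\bM\|_F^2\leqslant
\frac{1+\lambda}{1-\lambda}\,\min_{\bA\in\mathcal S}\frac1{dT}\|\bA-\bM\|_F^2
+\frac{4\mathfrak c\,\mathfrak K_\varepsilon^2\|\Sigma_\varepsilon\|_{\op}}{\lambda(1-\lambda)}\cdot\frac{k(d+T+s)}{dT}.
\]
\end{theorem}

\noindent
This contains Theorem~3.2 of~\cite{AM}. There, $\mathfrak c$ is an unspecified universal constant, the probability is $1-2e^{-s}$, and $\mathfrak K_\varepsilon^2$ is replaced by $\widetilde{\mathfrak K}_\varepsilon:=\mathfrak K_\varepsilon^2\vee\mathfrak K_\varepsilon^4$.

\subsection{The general case}

Suppose now that
\begin{equation}\label{e:orth}
\bL\bL^*=c\,\bI_\tau\quad\text{for some }c>0 .
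\end{equation}
This covers both applications in~\cite{AM}: periodic series, where $c=T/\tau$, and smooth trends, where $c=T$.

\begin{corollary}\label{c:general}
Let Assumption~\ref{a:noise} and~\eqref{e:orth} hold and let $s\geqslant0$. With probability at least $1-e^{-s}$, for all $\lambda\in\,]0,1[$,
\[
\frac{1}{dT}\|\hM_{\mathcal S}-\bM\|_F^2\leqslant
\frac{1+\lambda}{1-\lambda}\,\min_{\bA\in\mathcal S}\frac1{dT}\|\bA\bL-\bM\|_F^2
+\frac{4\mathfrak c\,\mathfrak K_\varepsilon^2\|\Sigma_\varepsilon\|_{\op}}{\lambda(1-\lambda)}\cdot\frac{k(d+\tau+s)}{dT}.
\]
\end{corollary}

\noindent
This is the bound of Corollary~3.7 in~\cite{AM}. Assumption~3.6 of that paper, on the sub-Gaussian norm of $\varepsilon\bL^+$, is not needed.

\begin{remark}
Condition~\eqref{e:orth} is not listed in Corollary~3.7 or Theorem~4.1 of~\cite{AM}, but their proofs use the equivalent identity $\|\bL\bL^*\|_{\op}\|(\bL\bL^*)^{-1}\|_{\op}=1$. It cannot simply be dropped. Take $d=k=1$, $\bL=\mathrm{diag}(1,L)$ and $\mathcal S=\{(2R,0),(0,R)\}$, with $\bM$ fixed and standard Gaussian noise. As $R\to\infty$, the estimator equals $(0,LR)$ with probability tending to one. Its squared error is then equivalent to $L^2R^2$, against $4R^2$ for the other candidate, and $L$ is arbitrary.
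\end{remark}

\section{Model selection}\label{s:selection}

Let $\mathcal T\subset\{1,\dots,T\}$ and $\mathcal K\subset\{1,\dots,d\wedge T\}$. For $\tau\in\mathcal T$ and $k\in\mathcal K$, let $\bL_\tau$ satisfy~\eqref{e:orth}, and let $\mathcal S_{\tau,k}$ be a set as in Section~\ref{s:setting}. Fix $s\geqslant0$ and $\lambda\in\,]0,1[$. The procedure of~\cite{AM} returns $\hM_s=\hM_{\mathcal S_{\hat\tau,\hat k}}$, where $(\hat\tau,\hat k)$ minimizes $\|\hM_{\mathcal S_{\tau,k}}-\bX\|_F^2+\mathrm{pen}(\tau,k)$ over $\mathcal T\times\mathcal K$, with
\[
\mathrm{pen}(\tau,k)=\frac{2\mathfrak ck}{\lambda}(d+2\tau+k+s)\,\widetilde{\mathfrak K}_\varepsilon\|\Sigma_\varepsilon\|_{\op}.
\]

\begin{theorem}\label{t:selection}
Let Assumption~\ref{a:noise} hold. With probability greater than $1-2e^{-s}$,
\begin{multline*}
\frac1{dT}\|\hM_s-\bM\|_F^2\leqslant
\min_{\substack{(\tau,k)\in\mathcal T\times\mathcal K\\ \bA\in\mathcal S_{\tau,k}}}
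\bigg\{\frac{1+\lambda}{1-\lambda}\cdot\frac1{dT}\|\bA\bL_\tau-\bM\|_F^2\\
+\frac{12\mathfrak c\,\widetilde{\mathfrak K}_\varepsilon\|\Sigma_\varepsilon\|_{\op}}{\lambda(1-\lambda)}\cdot\frac{k(d+\tau+s)}{dT}\bigg\}.
\end{multline*}
\end{theorem}

\noindent
Theorem~4.1 of~\cite{AM} has the larger factors $\big(\frac{1+\lambda}{1-\lambda}\big)^2$ and $\frac{16}{\lambda(1-\lambda)^2}$, and again requires Assumption~3.6 of that paper.

\section{Proofs}\label{s:proofs}

\subsection{Additional notations}

Put $\sigma^2=\mathfrak K_\varepsilon^2\|\Sigma_\varepsilon\|_{\op}>0$. Since $\langle\varepsilon_{i,.},x\rangle=\langle\varepsilon_{i,.}\Sigma_\varepsilon^{-1/2},\Sigma_\varepsilon^{1/2}x\rangle$, Assumption~\ref{a:noise} with $p=2j$ shows that the rows of $\bZ=\varepsilon$ satisfy
\begin{equation}\label{e:mom}
\E\big(\langle\bZ_{i,.},x\rangle^{2j}\big)\leqslant(2j\sigma^2)^j
\quad\text{for all unit vectors $x$ and all integers }j\geqslant1 .
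\end{equation}

\subsection{Some lemmas}

The first lemma is the only probabilistic step.

\begin{lemma}\label{l:norm}
Let $\bZ$ be a real $d\times n$ random matrix whose rows are independent and satisfy~\eqref{e:mom}. For every $s\geqslant0$, with probability at least $1-e^{-s}$,
\[
\|\bZ\|_{\op}^2\leqslant8e\,\sigma^2(d+n/2+s).
\]
\end{lemma}

\begin{proof}
Rescale $\bZ$ so that $4e\sigma^2=1$. For a fixed unit vector $x$, independence, \eqref{e:mom} and $j^j/j!\leqslant e^j$ give
\begin{equation}\label{e:fixed}
\E\,e^{\|\bZ x\|^2}
=\prod_{i=1}^d\sum_{j\geqslant0}\frac{\E\big(\langle\bZ_{i,.},x\rangle^{2j}\big)}{j!}
\leqslant\Big(\sum_{j\geqslant0}2^{-j}\Big)^d=2^d .
\end{equation}
Let $g\sim\mathcal N(0,\bI_n)$ be independent of $\bZ$, and let $\theta=g/\|g\|$. For a fixed value of $\bZ$, choose a unit vector $u$ with $\|\bZ^*u\|=\|\bZ\|_{\op}$. Then $\langle u,\bZ g\rangle$ has law $\mathcal N(0,\|\bZ\|_{\op}^2)$, and it is at most $\|g\|\,\|\bZ\theta\|\leqslant\|g\|^2/4+\|\bZ\theta\|^2$. Integrating over $g$ alone,
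\[
e^{\|\bZ\|_{\op}^2/2}=\E_g\,e^{\langle u,\bZ g\rangle}\leqslant\E_g\,e^{\|g\|^2/4+\|\bZ\theta\|^2}.
\]
Now integrate the two outer terms over $\bZ$, exchange the integrals by Tonelli's theorem, and apply~\eqref{e:fixed} with $x=\theta$:
\[
\E\,e^{\|\bZ\|_{\op}^2/2}\leqslant2^d\,\E\,e^{\|g\|^2/4}=2^{d+n/2}.
\]
By Markov's inequality, $\|\bZ\|_{\op}^2>2(d+n/2+s)$ has probability at most $e^{-s}$. This is the claim, since $8e\sigma^2=2$.
\end{proof}

\noindent
The second lemma is a standard form of the Cauchy--Schwarz inequality.

\begin{lemma}\label{l:rank}
If $\bZ$ and $\bD$ are real or complex matrices of the same size and $\bD$ has rank $r$, then $|\langle\bZ,\bD\rangle_F|\leqslant\sqrt r\,\|\bZ\|_{\op}\|\bD\|_F$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $(v_j)$ with $\bD v_j=0$ for $j>r$. Then
\[
|\langle\bZ,\bD\rangle_F|=\Big|\sum_{j\leqslant r}\langle\bZ v_j,\bD v_j\rangle\Big|
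\leqslant\|\bZ\|_{\op}\sum_{j\leqslant r}\|\bD v_j\|\leqslant\sqrt r\,\|\bZ\|_{\op}\|\bD\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:mainproof}

For $\bA\in\mathcal S$, put
\[
a=\|\bA-\bM\|_F,\qquad b=\|\hM_{\mathcal S}-\bM\|_F,\qquad\delta=\sqrt{8k}\,\|\varepsilon\|_{\op}.
\]
The matrix $\bD=\hM_{\mathcal S}-\bA$ has rank at most $2k$, and $\|\bD\|_F\leqslant a+b$. Expanding $\|\hM_{\mathcal S}-\bX\|_F^2\leqslant\|\bA-\bX\|_F^2$ and using Lemma~\ref{l:rank},
\begin{equation}\label{e:basic}
b^2-a^2\leqslant2|\langle\varepsilon,\bD\rangle_F|\leqslant\delta(a+b).
\end{equation}
Hence $b\leqslant a+\delta$. Since $2a\delta\leqslant\frac{2\lambda}{1-\lambda}a^2+\frac{1-\lambda}{2\lambda}\delta^2$ and $1+\lambda\leqslant\frac1{1-\lambda}$,
\[
b^2\leqslant\frac{1+\lambda}{1-\lambda}\,a^2+\frac{1+\lambda}{2\lambda}\,\delta^2
\leqslant\frac{1+\lambda}{1-\lambda}\,a^2+\frac{4k\|\varepsilon\|_{\op}^2}{\lambda(1-\lambda)} .
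\]
By Lemma~\ref{l:norm}, $\|\varepsilon\|_{\op}^2\leqslant\mathfrak c\sigma^2(d+T+s)$ with probability at least $1-e^{-s}$, and this event depends neither on $\bA$ nor on $\lambda$. Minimize over $\bA$ and divide by $dT$.\qed

\subsection{Proof of Corollary~\ref{c:general}}

Let $\bC$ be a deterministic complex matrix with $T$ columns and rank at most $r$. The real and imaginary parts of its rows span a subspace of $\mathbb R^T$ of dimension $n\leqslant2r$. Let $\bP_{\bC}$ be the orthogonal projector onto this subspace, so that $\bC\bP_{\bC}=\bC$. We claim that
\begin{equation}\label{e:proj}
\|\varepsilon\bP_{\bC}\|_{\op}^2\leqslant\mathfrak c\sigma^2(d+r+s)
\quad\text{with probability at least }1-e^{-s}.
\end{equation}
This is trivial if $n=0$. Otherwise, write $\bP_{\bC}=\bQ\bQ^*$, where $\bQ$ is a real $T\times n$ matrix with orthonormal columns. As $\bQ$ maps unit vectors to unit vectors, Lemma~\ref{l:norm} applies to $\varepsilon\bQ$, which has the same operator norm as $\varepsilon\bP_{\bC}$. This proves~\eqref{e:proj}.

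By~\eqref{e:orth}, the difference $\|\bA\bL-\bX\|_F^2-c\|\bA-\bX\bL^+\|_F^2$ does not depend on $\bA$. Therefore
\begin{equation}\label{e:erm}
\|\hM_{\mathcal S}-\bX\|_F\leqslant\|\bA\bL-\bX\|_F\quad\text{for all }\bA\in\mathcal S .
\end{equation}
Repeat Subsection~\ref{s:mainproof} with $\bA\bL$ in place of $\bA$. Now $\bD=\bD\bP_{\bL}$, so $\langle\varepsilon,\bD\rangle_F=\langle\varepsilon\bP_{\bL},\bD\rangle_F$, and~\eqref{e:basic} holds with $\delta=\sqrt{8k}\,\|\varepsilon\bP_{\bL}\|_{\op}$. Conclude by~\eqref{e:proj} with $\bC=\bL$ and $r=\tau$.\qed

\subsection{Proof of Theorem~\ref{t:selection}}

Fix a deterministic triple $(\tau,k,\bA)$ attaining the minimum in the statement. Put $\bC=\bA\bL_\tau$, $\bP=\bP_{\bC}$, and $\bP_t=\bP_{\bL_t(\bI_T-\bP)}$ for $t\in\mathcal T$. Apply~\eqref{e:proj} to $\bP$ at level $s$ and to each $\bP_t$ at level $s+t$. Outside an event of probability at most $e^{-s}(1+\sum_{t\geqslant1}e^{-t})<2e^{-s}$,
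\[
\|\varepsilon\bP\|_{\op}^2\leqslant\mathfrak c\sigma^2(d+k+s)
\quad\text{and}\quad
\|\varepsilon\bP_t\|_{\op}^2\leqslant\mathfrak c\sigma^2(d+2t+s)\ \text{ for all }t\in\mathcal T .
\]
Suppose that these bounds hold, and put
\[
a=\|\bC-\bM\|_F,\quad b=\|\hM_s-\bM\|_F,\quad p=\mathrm{pen}(\tau,k),\quad\hat p=\mathrm{pen}(\hat\tau,\hat k).
\]
Split $\bD=\hM_s-\bC$ into the orthogonal parts $\bD_1=\bD\bP$ and $\bD_2=\hM_s(\bI_T-\bP)$. Their ranks are at most $2k$ and $\hat k$, and they satisfy $\bD_1=\bD_1\bP$ and $\bD_2=\bD_2\bP_{\hat\tau}$. Lemma~\ref{l:rank}, applied to $(\varepsilon\bP,\bD_1)$ and to $(\varepsilon\bP_{\hat\tau},\bD_2)$, gives
\begin{align*}
2|\langle\varepsilon,\bD\rangle_F|
&\leqslant2\sqrt{\lambda p}\,\|\bD_1\|_F+2\sqrt{\lambda\hat p/2}\,\|\bD_2\|_F\\
&\leqslant2p+\hat p+\frac\lambda2\|\bD\|_F^2
\leqslant2p+\hat p+\lambda(a^2+b^2).
\end{align*}
By the definition of $(\hat\tau,\hat k)$ and by~\eqref{e:erm}, $\|\hM_s-\bX\|_F^2+\hat p\leqslant\|\bC-\bX\|_F^2+p$. Expanding the squares,
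\[
b^2\leqslant a^2+2|\langle\varepsilon,\bD\rangle_F|+p-\hat p\leqslant(1+\lambda)a^2+\lambda b^2+3p .
\]
Since $k\leqslant d$, we have $p\leqslant4\mathfrak c\,\widetilde{\mathfrak K}_\varepsilon\|\Sigma_\varepsilon\|_{\op}\,k(d+\tau+s)/\lambda$. Subtract $\lambda b^2$ and divide by $(1-\lambda)dT$.\qed

\end{document}
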